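# PDE-CNNs: Which Equations Can a Monotone Network Solve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** PDE-CNNs are neural networks whose sublayers solve the PDEs of semifield scale-spaces. Bellaard, Sakata, Smets and Duits derived which PDEs a single sublayer should solve. We ask which PDEs a whole network can solve.

We answer this exactly for networks with nonnegative weights, built from the isotropic quadratic scale-spaces over the linear, logarithmic and tropical semifields. The equations are
$$\partial_t f=af+\operatorname{tr}\phi(D^2f)+\nabla f^\top\psi(D^2f)\nabla f,$$
where $\phi$ and $\psi$ are operator monotone in the sense of Löwner. Two channels suffice for each of them. For every other PDE, finitely many images force an error proportional to the evolution time, at any depth and width.

Mean curvature flow is out of reach even with learned metrics and convection. We show that it can be solved once higher scaling powers are admitted.

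## 1 Introduction

PDE-based neural networks [2] alternate affine combinations of channels with solvers of evolution PDEs. In [1] six axioms are imposed on these solvers, and each semifield is shown to give one family of scale-spaces, indexed by a scaling power $\alpha$. The aim there is to enlarge the supply of PDEs available to a network.

For $\alpha=2$, the linear, logarithmic and tropical semifields give the equations
$$\partial_t f=\gamma\,\Delta f+b\,|\nabla f|^2,\qquad \gamma\ge0. \tag{1}$$
Composing short steps of these yields (1) again, so one might expect depth to add nothing. However, the steps need not be short. A large dilation can be followed by a small perturbation and then undone by an erosion, and what remains is fully nonlinear.

In this article we determine how far this goes for networks with nonnegative weights. Such networks preserve the order between images. This property is an axiom of multiscale analysis [3] and the basis of the convergence theory for nonlinear parabolic schemes [4].

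### 1.1 Contributions

Theorem 1 is a lower bound. Isotropic quadratic networks with nonnegative weights fail on every PDE that is not of the Löwner form in the abstract. We assume nothing about depth, width or parameter size, and no regularity of the PDE. A necessary condition is also given for networks with learned metrics and convection.

Theorem 2 is the matching construction. Every PDE of Löwner form is solved, on images with bounded Hessian, by two-channel networks of diffusions, dilations and erosions. Neither more channels nor the logarithmic sublayers proposed in [1] enlarge this class.

Theorem 3 concerns mean curvature flow, which [1] places outside semifield theory. Four images force an error of $\frac3{20}t-o(t)$ on every quadratic network with nonnegative weights. With scaling powers $\alpha=2,4,6,\dots$, two-channel tropical networks approximate the flow arbitrarily well.

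### 1.2 Short Outline

Section 2 gives background and related work. Section 3 defines the networks and what it means for them to miss a PDE. Section 4 proves the lower bound and Section 5 gives the construction. Section 6 treats examples and mean curvature flow, and Section 7 concludes.

## 2 Background

### 2.1 Scale-Spaces as Sublayers

An *image* is a bounded Lipschitz function $f:\mathbb R^n\to\mathbb R$. The setting of [1] is $n=2$. We write $\|\cdot\|$ for the supremum norm, and $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives.

**Definition 1 (Quadratic Sublayers).** Let $A$ be a positive definite matrix and $Z$ a standard Gaussian vector. The quadratic sublayers send $f$ to the following functions of $x$.

a) Diffusion: $\mathbb E f(x+A^{1/2}Z)$.

b) Logarithmic: $\frac1\mu\ln\mathbb E\, e^{\mu f(x+A^{1/2}Z)}$, with $\mu\ne0$.

c) Dilation: $\sup_y\,[f(x+y)-\frac12y^\top A^{-1}y]$.

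d) Erosion: $\inf_y\,[f(x+y)+\frac12y^\top A^{-1}y]$.

e) Convection: $f(x+z)$, with $z\in\mathbb R^n$. For $z=0$ this is the identity.

A sublayer is *isotropic* if $A$ is a multiple of $I$ or, in case e), if $z=0$.

The matrix $A$ is the inverse of the learned metric in [1]. The kernels used there differ from ours by normalizing constants, which affine layers absorb.

### 2.2 Operator Monotone Functions

For an interval $J$, let $\operatorname{Sym}(J)$ be the set of symmetric $n\times n$ matrices with spectrum in $J$. A function $\phi$ on an open interval is *operator monotone* if $Y\le Y'$ implies $\phi(Y)\le\phi(Y')$ for real symmetric matrices of every size with spectra in that interval. Hermitian matrices give the same notion, by doubling the size.

From now on $J$ is an open interval containing $0$. Put
$$m_s(\lambda)=\frac{\lambda}{1-s\lambda},\qquad \Sigma=\{s\in\mathbb R: s\lambda<1\text{ for all }\lambda\in J\}.$$
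The set $\Sigma$ is a compact interval. Löwner's theorem [6, 7] states that $\phi$ is operator monotone on $J$ if and only if
$$\phi(\lambda)=\phi(0)+\int_\Sigma m_s(\lambda)\,d\nu(s) \tag{2}$$
for a finite positive measure $\nu$.

### 2.3 Related Work

**PDEs from Iterated Scale-Spaces.** The closest result is due to Berman [5]. With uniform marginals on a torus, the Sinkhorn algorithm alternates two logarithmic convolutions. He proves, with rates, that it converges to $\partial_tf=\ln\det(I+D^2f)$. This is one member of our class. We know of no earlier description of the whole class, and no converse. Chernoff-type approximation of convex monotone semigroups by neural operators is studied in [24].

**Dilations and Erosions.** Their effect on second derivatives goes back to Lasry and Lions [8]. Conjugating by a Hamilton–Jacobi flow is a basic device of Lions and Souganidis [9], and sharp Hessian bounds for such compositions are given in [10]. Averaging a dilation and an erosion is known to produce an infinity Laplacian [11]. The separability of quadratic structuring functions is classical [17].

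**Matrix and Functional Inequalities.** Operator monotone functions describe series and parallel connections of matrices [12]. For a single logarithmic sublayer, our Lemma 3 is a forward–reverse Brascamp–Lieb inequality [13], and we treat that case by the stochastic control method of Borell and Lehec [15, 16].

**Mean Curvature Flow.** Known schemes use thresholding, medians, or pointwise extrema over a family of filters [18, 19]. These operations are not PDE-CNN layers. Our scheme combines channels only by averaging, and borrows the twist in Nash's embedding construction [20].

## 3 Networks and PDEs

**Definition 2 (Monotone Network).** A network is a finite composition of channelwise sublayers and affine layers $g_j=b_j+\sum_iw_{ij}f_i$, with one input and one output channel. Each channel may use its own sublayer. The network is *monotone* if all $w_{ij}\ge0$. It is *quadratic* or *isotropic* if all its sublayers are.

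We consider equations $\partial_tf=F[f]$, where $F[f]=F(f,\nabla f,D^2f)$ and $F:\mathbb R\times\mathbb R^n\times\operatorname{Sym}(J)\to\mathbb R$ is any function. A *test image* is a $g\in C_b^\infty$ whose Hessians all lie in $\operatorname{Sym}(K)$ for some compact interval $K\subset J$.

**Definition 3 (Löwner PDE).** We call $F$ Löwner if
$$F(r,p,X)=ar+\operatorname{tr}\phi(X)+p^\top\psi(X)p \tag{3}$$
with $a\in\mathbb R$ and $\phi,\psi$ operator monotone on $J$.

**Definition 4 (Missing a PDE).** A class $\mathcal N$ of networks *misses* $F$ if there are finitely many test images $g_i$ and a constant $\kappa>0$ such that
$$\max_i\big|Ng_i(0)-g_i(0)-tF[g_i](0)\big|\ge\kappa t\qquad\text{for all }N\in\mathcal N,\ t>0. \tag{4}$$

Suppose the solutions starting at the $g_i$ satisfy the PDE at $x=0$, $t=0$. Then (4) says that, for all small $t$, every network is at distance at least $\kappa t/2$ from one of them. This is the order of the error made by returning the input unchanged.

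**Lemma 1 (Certificates).** *Suppose test images $g_i$ and numbers $c_i$ satisfy $\sum c_ig_i(0)=0$, and $\sum c_iNg_i(0)\ge0$ for all $N\in\mathcal N$. If $\sum c_iF[g_i](0)=-\delta<0$, then (4) holds with $\kappa=\delta/\sum|c_i|$.*

*Proof.* We have $\sum c_i\big(Ng_i(0)-g_i(0)-tF[g_i](0)\big)\ge\delta t$. ∎

The next lemma replaces polynomials by bounded images.

**Lemma 2 (Cut-Off).** *Let $q(x)=r+p\cdot x+\frac12x^\top Xx$ with $X\in\operatorname{Sym}(J)$. Let $\ell\in J$ be positive with $X\le\ell I$, and put $q^+(x)=r+p\cdot x+\frac\ell2|x|^2$. For all $\rho>0$ and $M\in\mathbb R$ there is a test image $g$, equal to $q$ near $0$, with*
$$g\ge\min(q,M)\ \text{everywhere},\qquad g\ge\min(q^+,M)\ \text{for }|x|\ge\rho .$$

*Proof.* Given $\eta>0$, take a smooth $\chi:\mathbb R^n\to[0,1]$, supported in the unit ball and equal to $1$ near $0$, with $|x||\nabla\chi|+|x|^2|D^2\chi|\le\eta$. A slowly varying function of $\ln|x|$ will do. The bound is invariant under rescaling $x$. Put
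$$\tilde g=q^++\chi(x/\rho)(q-q^+),\qquad g=M+\chi(x/R)(\tilde g-M).$$
The two inequalities hold because $q^+\ge q$ and both formulas are convex combinations.

For large $R$, at every point where $\chi(x/R)\neq1$ we have $\tilde g=q^+$, $|q^+-M|\le\ell|x|^2$ and $|\nabla q^+|\le2\ell|x|$. By the product rule, $D^2g$ is then everywhere within $O(\eta)$ of a convex combination of $X$, $\ell I$ and $0$. So $g$ is a test image when $\eta$ is small. ∎

Applying the lemma to $-q$ and $-J$ gives a mirrored version with upper bounds.

## 4 Consequences

### 4.1 Lifting to Higher Dimensions

The main observation is that a quadratic network also acts monotonically in higher dimensions. This constrains what it can do in dimension $n$.

Fix $d\ge1$ and a unit vector $v\in\mathbb R^d$. Let $(e_i)$ be an orthonormal basis of $\mathbb R^d$ with all $\theta_i=v\cdot e_i\ne0$. For a tuple $g=(g_1,\dots,g_d)$ of functions on $\mathbb R^n$, define
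$$\Lambda g(\xi)=\sum_{i=1}^d\theta_i^2\,g_i(\xi e_i/\theta_i),\qquad\xi\in\mathbb R^{n\times d}.$$
Define $\theta_i'$ and $\Lambda'$ in the same way from a second such basis $(e_i')$ and the same $v$.

**Lemma 3 (Lifted Comparison).** *Let $N$ be a monotone quadratic network, and let $g,g'$ be tuples of images. If $\Lambda g\le\Lambda'g'$, then $\Lambda(Ng)\le\Lambda'(Ng')$, where $N$ acts on each entry.*

*Proof.* We show that the inequality persists in every channel. Affine layers preserve it, because their weights are nonnegative and $\sum\theta_i^2=\sum\theta_i'^2=1$.

For a sublayer $\Phi$ it suffices to write $\Lambda(\Phi g)=\hat\Phi(\Lambda g)$, where $\hat\Phi$ preserves order and does not depend on the basis.

Translating every $g_i$ by $z$ translates $\Lambda g$ by $zv^\top$, since $(\xi+zv^\top)e_i/\theta_i=\xi e_i/\theta_i+z$. This settles convection, and diffusion follows by averaging over $z$.

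The relations $\eta e_i=\theta_iy_i$ identify tuples $(y_i)$ with matrices $\eta\in\mathbb R^{n\times d}$, and they give $\sum\theta_i^2y_i^\top A^{-1}y_i=\operatorname{tr}(\eta^\top A^{-1}\eta)$. For a dilation we therefore have
$$\Lambda(\Phi g)(\xi)=\sup_\eta\big[\Lambda g(\xi+\eta)-\tfrac12\operatorname{tr}(\eta^\top A^{-1}\eta)\big].$$

For a logarithmic sublayer with $\mu>0$, the Boué–Dupuis formula [14] states that
$$\Phi f(x)=\sup_y\mathbb E\Big[f\Big(x+A^{1/2}W_1+\int_0^1y_t\,dt\Big)-\frac1{2\mu}\int_0^1y_t^\top A^{-1}y_t\,dt\Big].$$
Here $W$ is a standard Brownian motion and $y$ ranges over square integrable progressively measurable processes. Using one $W$ for all $i$, and the same identification, we get
$$\Lambda(\Phi g)(\xi)=\sup_\eta\mathbb E\Big[\Lambda g\Big(\xi+A^{1/2}W_1v^\top+\int_0^1\eta_t\,dt\Big)-\frac1{2\mu}\int_0^1\operatorname{tr}(\eta_t^\top A^{-1}\eta_t)\,dt\Big].$$
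Erosion and the case $\mu<0$ follow by conjugating with $f\mapsto-f$. ∎

**Lemma 4 (Jet Inequality).** *Let $q_i(x)=p_i\cdot x+\frac12x^\top X_ix$ with $X_i\in\operatorname{Sym}(J)$, and define $q_i'$ likewise. Suppose that $\Lambda q\le\Lambda'q'$ and*
$$\delta:=\sum_i\theta_i^2F(0,p_i,X_i)-\sum_i\theta_i'^2F(0,p_i',X_i')>0 .$$
*Then the monotone quadratic networks satisfy (4) with $\kappa=\delta/2$, for $2d$ test images that agree near $0$ with the $q_i$ and $q_i'$.*

*Proof.* For $M\ge0$, Lemma 2 with $\rho=1$ and its mirrored version give test images $g_i,g_i'$ that agree with $q_i,q_i'$ near $0$ and satisfy
$$g_i\le\max(q_i,-M),\quad g_i\le M_0,\qquad g_i'\ge\min(q_i',M),\quad g_i'\ge-M_0 .$$
Here $M_0\ge0$ does not depend on $M$, because the polynomial $q^+$ of Lemma 2 is bounded below. Choose $M$ so that all $\theta_i^2M$ and $\theta_i'^2M$ are at least $2M_0$.

We claim that $\Lambda g\le\Lambda'g'$. Fix $\xi$. If some $g_i(\xi e_i/\theta_i)\le-M$, then $\Lambda g(\xi)\le-M_0\le\Lambda'g'(\xi)$. If some $g_i'(\xi e_i'/\theta_i')\ge M$, then $\Lambda'g'(\xi)\ge M_0\ge\Lambda g(\xi)$. Otherwise $\Lambda g\le\Lambda q\le\Lambda'q'\le\Lambda'g'$ at $\xi$.

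Lemma 3 at $\xi=0$ now gives $\sum\theta_i'^2Ng_i'(0)-\sum\theta_i^2Ng_i(0)\ge0$, and Lemma 1 applies. ∎

### 4.2 Explicit Form of the PDE

**Theorem 1 (Lower Bound).**

*a) The monotone quadratic networks miss $F$ unless all of the following hold:*

1. *$F(r,p,X)=ar+F(0,p,X)$ for a constant $a$.*
2. *For each $X$, the function $p\mapsto F(0,p,X)$ is a polynomial of degree at most two.*
3. *For all $p$, $X$ and $P\ge0$, the function $\lambda\mapsto F(0,p,X+\lambda P)$ is operator monotone on its interval of definition.*

*b) The isotropic monotone quadratic networks miss $F$ unless $F$ is Löwner.*

*Proof.* Suppose that some class of monotone quadratic networks does not miss $F$. We derive properties 1–3 from this, so they are available in b) as well.

*Property 1.* Sublayers commute with adding constants. Hence $N(g+r)=Ng+r(N1-N0)$ for every network and every constant $r$. Apply Lemma 1 to this identity with both signs, taking $g$ from Lemma 2. This gives property 1 with $a=F(1,0,0)-F(0,0,0)$.

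*Property 2.* Take two finitely supported probability measures on $\mathbb R^n$ with equal first and second moments. After splitting atoms, write them as $\sum_{i\le d}\theta_i^2\delta_{p_i}$ and $\sum_{i\le d}\theta_i'^2\delta_{p_i'}$ with $\theta_i,\theta_i'>0$.

Let $V$ and $V'$ be the $(n+1)\times d$ matrices with columns $\theta_i(1,p_i)$ and $\theta_i'(1,p_i')$. Equality of moments says $VV^\top=V'V'^\top$, so $V'=VQ$ for an orthogonal $Q$. Let $v^\top$ be the first row of $V$ and $\Pi$ the remaining rows. Let $(e_i)$ be the standard basis and put $e_i'=Qe_i$. With all Hessians equal to $X$ we obtain
$$\Lambda q(\xi)=\operatorname{tr}(\Pi^\top\xi)+\tfrac12\operatorname{tr}(\xi^\top X\xi)=\Lambda'q'(\xi). \tag{5}$$
By Lemma 4, used in both directions, the two measures give $F(0,\cdot,X)$ the same integral. So every finitely supported signed measure that annihilates the polynomials of degree at most two also annihilates $F(0,\cdot,X)$. Property 2 follows by linear algebra.

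*Property 3.* Put $\omega(\lambda)=F(0,p,X+\lambda P)$. Let $Y\le Y'$ be symmetric $d\times d$ matrices with spectra in the domain of $\omega$. Let $(e_i)$ and $(e_i')$ be eigenbases, with eigenvalues $\lambda_i$ and $\lambda_i'$. Choose $v$ orthogonal to none of these vectors, and take $p_i=p_i'=p$, $X_i=X+\lambda_iP$ and $X_i'=X+\lambda_i'P$. Then
$$\Lambda q(\xi)=p^\top\xi v+\tfrac12\operatorname{tr}(\xi^\top X\xi)+\tfrac12\operatorname{tr}(P\xi Y\xi^\top),$$
and $\Lambda'q'$ is the same expression with $Y'$. Thus $\Lambda q\le\Lambda'q'$, and Lemma 4 gives
$$v^\top\omega(Y)v=\sum\theta_i^2\omega(\lambda_i)\le\sum\theta_i'^2\omega(\lambda_i')=v^\top\omega(Y')v .$$
The admissible $v$ are dense in the sphere, so $\omega(Y)\le\omega(Y')$.

*Part b).* Let $(e_i)$ now be an orthonormal basis of $\mathbb R^n$. An isotropic sublayer acts on an image $\sum_ig_i(e_i\cdot x)$ by applying its one-dimensional version to each $g_i$. This is because the coordinates $e_i\cdot Z$ are independent and $|y|^2=\sum(e_i\cdot y)^2$. The same is then true of $N-N0$, which is the network $N$ with its biases removed. For a fixed unit vector $e$ we get
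$$N\Big(\sum_ig_i(e_i\cdot x)\Big)(0)=\sum_iN\big(g_i(e\cdot x)\big)(0)-(n-1)N0. \tag{6}$$

Let $(e_i)$ be an eigenbasis of $X$ with eigenvalues $\lambda_i$. Take one-dimensional test images with $g_i(0)=0$, $g_i'(0)=p\cdot e_i$ and $g_i''(0)=\lambda_i$. All images in (6) are then test images, and Lemma 1 gives
$$F(0,p,X)=\sum_i\omega(p\cdot e_i,\lambda_i),\qquad \omega(\sigma,\lambda):=F(0,\sigma e,\lambda ee^\top)-\tfrac{n-1}nF(0,0,0).$$
Replacing $e_1$ by $-e_1$ shows that $\omega$ is even in $\sigma$. By property 2, $\omega(\sigma,\lambda)=\phi(\lambda)+\sigma^2\psi(\lambda)$. By property 3 this is operator monotone on $J$ for every $\sigma$. Taking $\sigma=0$ shows that $\phi$ is operator monotone. Dividing by $\sigma^2$ and letting $\sigma\to\infty$ shows that $\psi$ is. Together with property 1 this is (3). ∎

## 5 Architecture

In this section $F$ is Löwner. Let $\nu_1,\nu_2$ be the measures of $\phi,\psi$ in (2), and put $b=\psi(0)$ and $c=n\phi(0)$. Then
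$$F=\int_\Sigma\operatorname{tr}m_s(X)\,d\nu_1(s)+\int_\Sigma p^\top m_s(X)p\,d\nu_2(s)+b|p|^2+ar+c. \tag{7}$$
We build a small network for each term and then compose them.

### 5.1 Blocks

Let $S_s$ be the dilation with $A=sI$ if $s>0$, the erosion with $A=|s|I$ if $s<0$, and the identity if $s=0$. Let $\Gamma_h$ be the diffusion with $A=2hI$.

**Lemma 5 (Characteristics).** *Let $f\in C_b^\infty$ have Hessians in $\operatorname{Sym}(K)$, where $K$ is a compact interval on which $1-s\lambda>0$. Then $y\mapsto x=y-s\nabla f(y)$ is a diffeomorphism, $w=S_sf$ lies in $C_b^\infty$, and*
$$\nabla w(x)=\nabla f(y),\qquad D^2w(x)=m_s(D^2f(y)),\qquad S_{-s}w=f,$$
$$\partial_sw=\tfrac12|\nabla w|^2,\qquad\partial_s^2w=\nabla w^\top D^2w\,\nabla w .$$

*Proof.* For $s\neq0$ the function $y\mapsto f(y)-|y-x|^2/(2s)$ is uniformly concave if $s>0$ and uniformly convex if $s<0$. Its unique critical point satisfies $x=y-s\nabla f(y)$. Hence $w(x)=f(y)-\frac s2|\nabla f(y)|^2$, which also holds for $s=0$.

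The Jacobian $I-sD^2f$ has a bounded inverse, so $y$ is smooth in $(s,x)$. Differentiation gives the stated derivatives and bounds on all higher ones. Since $1+sm_s(\lambda)=(1-s\lambda)^{-1}>0$, the same formula applies to $S_{-s}w$, and it returns $f$. ∎

**Definition 5 (Blocks).** For $s\in\Sigma$, a step $h>0$ and $\delta=\sqrt{2h}$, we use the following monotone networks.

| Block $B$ | Generator $E(r,p,X)$ | Drift $e(\lambda)$ |
|---|---|---|
| $S_{-s}\circ\Gamma_h\circ S_s$ | $\operatorname{tr}m_s(X)$ | $0$ |
| $S_{-s}\circ\frac12(S_{s+\delta}+S_{s-\delta})$ | $p^\top m_s(X)p$ | $2\lambda^2m_s(\lambda)$ |
| $S_{2bh}$ | $b\,p^\top p$ | $2b\lambda^2$ |
| $f\mapsto \exp(ah)f+ch$ | $ar+c$ | $a\lambda$ |

Only the second block needs two channels.

**Lemma 6 (Block Estimates).** *Fix a compact interval $K\subset J$. For small $h$, the following hold uniformly in $s\in\Sigma$.*

*a) If $f\in C_b^\infty$ has Hessians in $\operatorname{Sym}([\lambda_-,\lambda_+])$ with $\lambda_\pm\in K$, then $Bf\in C_b^\infty$ has Hessian bounds $\lambda_\pm+he(\lambda_\pm)+O_K(h^2)$.*

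*b) For such $f$ we have $\|Bf-f\|\le C_Kh(1+\|f\|)$.*

*c) For a fixed test image $g$ we have $\|Bg-g-hE[g]\|=O(h^2)$.*

*Proof.* a) The function $m_s$ is increasing with inverse $m_{-s}$, and diffusion preserves Hessian bounds. By Lemma 5 the four blocks therefore map a bound $\lambda$ to
$$\lambda,\qquad m_{-s}\big(\tfrac12m_{s+\delta}(\lambda)+\tfrac12m_{s-\delta}(\lambda)\big),\qquad m_{2bh}(\lambda),\qquad \exp(ah)\lambda .$$
Expand in $h$, using $\partial_sm_s=m_s^2$, $\partial_s^2m_s=2m_s^3$ and $m_{-s}'(m_s(\lambda))=(1-s\lambda)^2$.

b) Taylor's formula gives $\|\nabla f\|^2\le C_K\|f\|$. This settles the third block, and the fourth is immediate. For the first two, put $w=S_sf$. Then $\|\Gamma_hw-w\|\le h\|\Delta w\|\le C_Kh$. By the formula for $\partial_s^2w$,
$$\|\tfrac12(S_{s+\delta}f+S_{s-\delta}f)-w\|\le C_Kh\|\nabla f\|^2 .$$
Finally, $S_{-s}$ does not increase distances and maps $w$ to $f$.

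c) For the last two blocks this is Taylor's formula. For the first two, put $w=S_sg$. The input of $S_{-s}$ is $w+hu+O(h^2)$, where $u=\Delta w$ or $u=\nabla w^\top D^2w\nabla w$. The function $u$ is Lipschitz, uniformly in $s$. If $s=0$ we are done.

Otherwise $S_{-s}w(y)=g(y)$ is the optimal value of $x\mapsto w(x)+|x-y|^2/(2s)$, attained at $x_*=y-s\nabla g(y)$. The Hessians of this objective have the form $s^{-1}(I-sD^2g)^{-1}$. They are definite and bounded away from zero, uniformly in $s\in\Sigma\setminus\{0\}$. Adding $hu$ therefore changes the optimal value by $hu(x_*)+O(h^2)$. By Lemma 5, $u(x_*)=E[g](y)$. ∎

### 5.2 Convergence

For a compact interval $K=[\lambda_-,\lambda_+]$ containing $0$, let $\mathcal U(K)$ be the set of bounded $f$ for which $f-\frac12\lambda_-|x|^2$ is convex and $f-\frac12\lambda_+|x|^2$ is concave. Such an $f$ has a bounded Lipschitz gradient.

**Definition 6 (Solution).** A solution on $[0,T]$ is a bounded Lipschitz function $f(x,t)=f_t(x)$ with two properties. First, all $f_t$ lie in $\mathcal U(K)$ for one compact $K\subset J$. Second, for every $t<T$ and every $x$ where $\nabla f_t$ is differentiable, the right time derivative exists and equals $F[f_t](x)$.

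The proof of uniqueness uses linear perturbations, as in Jensen's lemma [21].

**Lemma 7 (Uniqueness).** *Two solutions $f,\tilde f$ with the same initial image coincide.*

*Proof.* Put $w=e^{-at}(f-\tilde f)$ and $\langle x\rangle=\sqrt{1+|x|^2}$. For small $\varepsilon>0$ and $|\xi|<\varepsilon$, define
$$M(t,\xi)=\max_x\,[w(x,t)-\varepsilon\langle x\rangle-\xi\cdot x].$$
This is Lipschitz in $t$, and $M(0,\xi)\le0$.

For almost every $t$, there is a null set of $x$ outside which $\nabla f_t$ and $\nabla\tilde f_t$ are differentiable and $\partial_tw$ exists. A maximizer satisfies $\xi=\nabla(w-\varepsilon\langle x\rangle)$, and the right side is Lipschitz in $x$. So for almost every $\xi$ no maximizer lies in the null set.

At such a maximizer $|\nabla w|\le2\varepsilon$ and $D^2w\le\varepsilon I$. The function $F(0,p,X)$ is locally Lipschitz and nondecreasing in $X$, so $\partial_tw\le C\varepsilon$ there. If $\partial_tM$ exists, it equals this derivative. By Fubini's theorem, $M(t,\xi)\le C\varepsilon t$ for almost every $\xi$. Letting $\varepsilon\to0$ gives $w\le0$, and by symmetry $w=0$. ∎

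**Theorem 2 (Construction).** *Let $F$ be Löwner and let $K_0\subset J$ be a compact interval containing $0$. Suppose that the solutions of*
$$\dot\lambda=a\lambda+2\lambda^2\psi(\lambda) \tag{8}$$
*starting at the endpoints of $K_0$ stay in $J$ on $[0,T]$. Then every $f_0\in\mathcal U(K_0)$ has a unique solution on $[0,T]$. There are isotropic monotone quadratic networks $N_k$ such that, for every $R$,*
$$\sup\{\|N_kf_0-f_T\|: f_0\in\mathcal U(K_0),\ \|f_0\|\le R\}\longrightarrow0 .$$
*They use only diffusion, dilation and erosion. They have at most two channels, and only one if $\psi$ is constant.*

The hypothesis on (8) always holds for small $T$. It holds for every $T$ if $a=0$ and $\psi=0$.

*Proof.* *The network.* Choose finitely supported measures $\nu_1^k,\nu_2^k$ on $\Sigma$ that converge weakly to $\nu_1,\nu_2$ and have the same masses. Let $F_k$ be (7) with these measures. Then $F_k\to F$ locally uniformly.

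Put $\tau=T/k$. A *cycle* applies the first block with step $\tau\nu_1^k(\{s\})$ for each atom $s$ of $\nu_1^k$. It then applies the second block in the same way for $\nu_2^k$, and finally the last two blocks with step $\tau$. Over a cycle, $\sum h=O(\tau)$ and $\sum hE=\tau F_k$. Let $N_k$ consist of $k$ cycles.

*Compactness.* Let $f_0^k\to f_0$ locally uniformly, with $f_0^k\in\mathcal U(K_0)$ and $\|f_0^k\|\le R$. Since $N_k$ is $e^{aT}$-Lipschitz, we may mollify and assume $f_0^k\in C_b^\infty$. We call the images between consecutive blocks *iterates*, and assign to each the time at which its cycle starts.

By Lemma 6a, the Hessian bounds of the iterates follow a consistent one-step scheme for (8). For large $k$ they therefore stay in a fixed compact interval $K\subset J$. By Lemma 6b, the iterates are uniformly bounded and change by $O(\tau)$ within a cycle. Hence they are also uniformly Lipschitz in $x$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded Lipschitz $f$ with $f_t\in\mathcal U(K)$ and initial image $f_0$.

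*The equation.* We adapt the argument of [4]. Let $\nabla f_{t_0}$ be differentiable at a point, which we take to be $0$. Let $(r,p,X)$ be the value, gradient and Hessian there. For small $\varepsilon>0$, apply Lemma 2 to the polynomial $q$ with data $(r,p,X+\varepsilon I)$. Take $\ell=\max K+\varepsilon$, take $\rho$ so small that $f_{t_0}<q$ for $0<|x|\le\rho$, and let $M$ exceed all iterates by $1$.

The resulting test image $g$ equals $f_{t_0}$ at $0$ and is strictly larger elsewhere. Outside a fixed ball it exceeds every iterate by at least $1$.

Let $\eta>0$. If $t-t_0>0$ is small and $k$ is large, then for every iterate $f^j$ between times $t_0$ and $t$ the number $d_j=\max(f^j-g)$ satisfies $|d_j|\le\eta$ and is attained within distance $\eta$ of $0$. Let $B_j$ be the next block, with step $h_j$ and generator $E_j$. Monotonicity gives
$$f^{j+1}\le B_j(g+d_j)=B_jg+d_j+O(h_j\eta).$$
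Evaluate this at a maximizer of $f^{j+1}-g$ and use Lemma 6c:
$$d_{j+1}\le d_j+h_j\big(E_j[g](0)+O(\eta+h_j)\big).$$
Summing over whole cycles and letting $k\to\infty$, we obtain
$$f_t(0)-f_{t_0}(0)\le\max(f_t-g)\le(t-t_0)\big(F(r,p,X+\varepsilon I)+O(\eta)\big).$$
Let $t\downarrow t_0$, then $\eta\to0$, then $\varepsilon\to0$. The upper right time derivative is thus at most $F(r,p,X)$. The mirrored argument bounds the lower right derivative from below, so $f$ is a solution.

*Uniformity.* By Lemma 7 the whole sequence converges. So $N_kf_0^k(0)\to f_T(0)$ whenever $f_0^k\to f_0$. The set of initial images is compact and metrizable under locally uniform convergence, so this convergence is uniform in $f_0$. Translation equivariance makes it uniform in $x$. ∎

## 6 Examples

### 6.1 Quadratic Networks

Theorems 1 and 2 decide the following cases.

a) If the PDE must be solved on all of $C_b^\infty$, then $J=\mathbb R$ and $\Sigma=\{0\}$. The Löwner PDEs are then (1) with two further terms: $af+c$, and a nonnegative multiple of the infinity Laplacian $\nabla f^\top D^2f\nabla f$.

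b) Let $J=(-1,\infty)$. Since $\ln(1+\lambda)=\int_{-1}^0m_s(\lambda)\,ds$, we recover the flow of [5]. For $\gamma>0$, the function $(1+\lambda)^\gamma$ is operator monotone exactly when $\gamma\le1$ [7]. So $\partial_tf=\operatorname{tr}\big[(I+D^2f)^\gamma\big]$ is solved with one channel if $\gamma\le1$, and is missed if $\gamma>1$.

c) The Lagrangian mean curvature flow $\partial_tf=\operatorname{tr}\arctan(D^2f)$ is missed on every $J$, however small, even with learned metrics and convection. Indeed, (2) forces $\phi'''(0)=6\int s^2d\nu\ge0$, whereas $\arctan'''(0)=-2$. So property 3 fails for $X=0$ and $P=I$.

### 6.2 Mean Curvature Flow and Higher Scaling Powers

Let $n=2$ and $J=\mathbb R$. Mean curvature flow is given by
$$F(p,X)=\operatorname{tr}X-\frac{p^\top Xp}{|p|^2},$$
and we write $\Phi_t$ for its viscosity solution operator. Let $\mathcal L_R$ be the set of images whose norm and Lipschitz constant are at most $R$.

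We use three published facts. In them, $G(p,X)$ is continuous and nondecreasing in $X$, with $G(0,0)=0$.

- **(V1)** [21, 22] The equation $\partial_tf=G[f]$ has a comparison principle and a unique bounded viscosity solution $e^{tG}f_0$. It depends continuously on $G$ and on $f_0\in\mathcal L_R$, for locally uniform convergence. Comparison, uniqueness and continuity in $f_0$ also hold for $\Phi_t$.
- **(V2)** [4] Let $N_h$ preserve order and commute with translations and with adding constants. Suppose $N_h$ is *consistent* with $G$, meaning that $N_hg=g+hG[g]+O(h^2)$ uniformly on bounded subsets of $C_b^\infty$. Then $(N_{t/k})^kf_0\to e^{tG}f_0$ locally uniformly.
- **(V3)** [23] To verify the viscosity inequalities for mean curvature flow, it suffices to use test functions with nonzero gradient, and test functions whose gradient and Hessian both vanish. For the latter the right side is taken to be $0$.

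In both (V1) and (V2) the convergence of operators is in fact uniform on $\mathcal L_R$. To see this, note that the pointwise supremum and infimum of a small neighbourhood of $f_0$ in $\mathcal L_R$ lie in $\mathcal L_R$ and are close to $f_0$. Order preservation, continuity of the limit and compactness of $\mathcal L_R$ then give uniform convergence at $x=0$. Translation equivariance gives it at all $x$.

The $\alpha$-dilation and $\alpha$-erosion of [1], with a learned metric, are the operators $e^{H}$ for $H(p)=\pm\frac1\alpha(p^\top Ap)^{\alpha/2}$.

**Theorem 3 (Mean Curvature Flow).**

*a) There are four test images $g_i$ such that every monotone quadratic network satisfies*
$$\max_i\|Ng_i-\Phi_tg_i\|\ge\tfrac3{20}\,t-o(t)\qquad(t\downarrow0),$$
*where the term $o(t)$ does not depend on $N$.*

*b) For all $T,R,\varepsilon>0$ there is a monotone network $N$ with two channels, built from $\alpha$-dilations and $\alpha$-erosions with $\alpha\in\{2,4,6,\dots\}$, such that $\|Nf_0-\Phi_Tf_0\|\le\varepsilon$ for all $f_0\in\mathcal L_R$.*

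*Proof.* a) For $X=\operatorname{diag}(1,0)$ and $p=(1,\sigma)$ we have $F=\sigma^2/(1+\sigma^2)$. The distributions $\frac14\delta_{-1}+\frac34\delta_1$ and $\frac34\delta_0+\frac14\delta_2$ of $\sigma$ have equal first and second moments. They give $F$ the means $\frac12$ and $\frac15$. By (5) and Lemma 4, inequality (4) holds with $\kappa=\frac3{20}$ for four test images with nonzero gradient at $0$.

For such an image $g$, comparison gives $\|\Phi_tg-g\|=O(t)$. For a large constant $C$ and small $\eta$, the functions $g+tF[g](0)\pm\eta(|x|^2+Ct)$ are a strict supersolution and a strict subsolution on $|x|\le\eta$. They enclose $\Phi_tg$ on $|x|=\eta$ for small $t$, and hence also inside. Thus $\Phi_tg(0)=g(0)+tF[g](0)+o(t)$, which proves a).

b) Consider networks as in the statement that have no biases and whose weights into each channel sum to one. Let $\mathcal M_j$ be the set of operators that such networks with at most $j$ channels approximate uniformly on every $\mathcal L_R$. These operators preserve $\mathcal L_R$ and do not increase distances, so $\mathcal M_j$ is closed under composition. The average of two members of $\mathcal M_1$ lies in $\mathcal M_2$. Also, composing families that are consistent with smooth generators adds the generators.

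*First-order equations.* The powers $(p^\top Ap)^l$ with $A$ positive definite span the same space as those with arbitrary symmetric $A$. That space contains all $(e\cdot p)^{2l}$, and hence all forms of degree $2l$. So every even polynomial $H$ with $H(0)=0$ is a finite sum of Hamiltonians of sublayers. By (V2), $e^{tH}\in\mathcal M_1$. By (V1) and polynomial approximation, the same holds for every even smooth $H$ with $H(0)=0$.

*Averaging.* For such an $H$ and $g\in C_b^\infty$, characteristics give a smooth solution of $\partial_tf=H(\nabla f)$ for small positive and negative times. It satisfies $\partial_t^2f=\nabla H^\top D^2f\,\nabla H$. With $\delta=\sqrt{2h}$, the operator
$$\tfrac12\big(e^{\delta H}+e^{\delta(-H)}\big)\in\mathcal M_2$$
is therefore consistent with $\nabla H(p)^\top X\,\nabla H(p)$.

*The twist.* Write $p$ in polar coordinates $(\varrho,\vartheta)$, with unit vectors $e_\varrho,e_\vartheta$, so that $F=e_\vartheta^\top Xe_\vartheta$. Let $\zeta$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For even $k$, define even smooth Hamiltonians by
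$$H_1+iH_2=k^{-1}\varrho\,\zeta(k\varrho)\,e^{ik\vartheta}.$$
By the previous step and (V2), $e^{TG_k}\in\mathcal M_2$, where
$$G_k=\sum_{j=1,2}\nabla H_j^\top X\,\nabla H_j=\zeta(k\varrho)^2\,e_\vartheta^\top Xe_\vartheta+\frac{\big(\zeta(k\varrho)+k\varrho\,\zeta'(k\varrho)\big)^2}{k^2}\,e_\varrho^\top Xe_\varrho .$$
We have $|G_k|\le C|X|$, and $G_k\to F$ locally uniformly on $\{p\ne0\}$.

*The limit.* For $f_0\in\mathcal L_R$ the solutions $e^{tG_k}f_0$ stay in $\mathcal L_R$. Comparison with mollified data gives $\|e^{tG_k}f_0-f_0\|\le CR\sqrt t$, so they are equicontinuous. By the two properties of $G_k$, every subsequential limit satisfies the inequalities in (V3), and so equals $\Phi_tf_0$. As explained before the theorem, the convergence is uniform on $\mathcal L_R$. Hence $\Phi_T\in\mathcal M_2$. ∎

## 7 Conclusion

A deep PDE-CNN can solve many more equations than its sublayers do. For isotropic quadratic sublayers and nonnegative weights, the two parameters in (1) grow into two operator monotone functions, and Theorem 1 shows that nothing further is possible. Operator monotonicity appears because the same network obeys a comparison principle in every dimension.

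In this setting the logarithmic semifield adds no equation to those reached by diffusion, dilation and erosion. Varying the scaling power does add equations, and with learned metrics it brings mean curvature flow within reach.

### Further Research

With learned metrics and convection we prove only the necessary conditions of Theorem 1a, and we do not know whether they are sufficient. Our classification does not cover signed weights, other scaling powers, or the root scale-spaces of [1], which do not commute with adding constants. We also give no rate of convergence in the depth.

## References

[1] G. Bellaard, S. Sakata, B. M. N. Smets, R. Duits. PDE-CNNs: Axiomatic derivations and applications. arXiv:2403.15182.

[2] B. M. N. Smets, J. Portegies, E. J. Bekkers, R. Duits. PDE-based group equivariant convolutional neural networks. *J. Math. Imaging Vis.* 65 (2023).

[3] L. Alvarez, F. Guichard, P.-L. Lions, J.-M. Morel. Axioms and fundamental equations of image processing. *Arch. Ration. Mech. Anal.* 123 (1993).

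[4] G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4 (1991).

[5] R. J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. arXiv:1712.03082.

[6] K. Löwner. Über monotone Matrixfunktionen. *Math. Z.* 38 (1934).

[7] B. Simon. *Loewner's Theorem on Monotone Matrix Functions.* Springer, 2019.

[8] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986).

[9] P.-L. Lions, P. E. Souganidis. Fully nonlinear stochastic partial differential equations. *C. R. Acad. Sci. Paris* 326 (1998).

[10] P. Gassiat, B. Gess. Regularization by noise for stochastic Hamilton–Jacobi equations. arXiv:1609.07074.

[11] A. M. Oberman. A convergent difference scheme for the infinity Laplacian. *Math. Comp.* 74 (2005).

[12] F. Kubo, T. Ando. Means of positive linear operators. *Math. Ann.* 246 (1980).

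[13] T. A. Courtade, J. Liu. Euclidean forward–reverse Brascamp–Lieb inequalities: finiteness, structure, and extremals. *J. Geom. Anal.* 31 (2021).

[14] M. Boué, P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26 (1998).

[15] C. Borell. Diffusion equations and geometric inequalities. *Potential Anal.* 12 (2000).

[16] J. Lehec. Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. *Canad. Math. Bull.* 57 (2014).

[17] R. van den Boomgaard, L. Dorst, S. Makram-Ebeid, J. Schavemaker. Quadratic structuring functions in mathematical morphology. *Proc. ISMM*, 1996.

[18] F. Catté, F. Dibos, G. Koepfler. A morphological scheme for mean curvature motion and applications to anisotropic diffusion and motion of level sets. *SIAM J. Numer. Anal.* 32 (1995).

[19] M. Rudd. Statistical exponential formulas for homogeneous diffusion. arXiv:1403.1853.

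[20] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954).

[21] M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27 (1992).

[22] Y. Giga, S. Goto, H. Ishii, M.-H. Sato. Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains. *Indiana Univ. Math. J.* 40 (1991).

[23] G. Barles, C. Georgelin. A simple proof of convergence for an approximation scheme for computing motions by mean curvature. *SIAM J. Numer. Anal.* 32 (1995).

[24] J. Blessing, P. Schmocker, A. Sgarabottolo. Neural operators approximate strongly continuous convex monotone semigroups. arXiv:2609.02727.
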